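# The Worst-Case Price of Bounded Non-Reciprocity in Fast Utility-Based Power Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Utility-based power control can obtain its gradients from an adjoint network, in which receivers send pilots back to transmitters. This paper determines the worst-case loss when each reverse cross gain differs from the forward one by an unknown factor in $[1/C,C]$. We assume $K$ users, static channels, power readings with small relative error, and costs that are convex in the log-SIR with at most exponentially varying slopes. A randomized distributed algorithm comes within $\ell(C)+\epsilon$ of the optimum in log-SIR, where $\ell(C)$ is the logarithm of Specht's ratio (about 1 dB for errors of ±3 dB). It meets all SIR targets if they are feasible with this margin. Its number of pilot slots grows only polylogarithmically with $K$ and the dynamic range. Conversely, for the logarithmic utility, no algorithm with $o(K/\log K)$ slots can guarantee a smaller constant, even with a central controller.**

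## I. Introduction

A link that only has to reach a fixed signal-to-interference ratio (SIR) can do so by measuring the interference it receives [2]. A link that helps to maximize an aggregate utility must also know the harm it causes. Stańczak, Feistel, Boche and Wiczanowski [1] gave algorithms for this second problem with hard and soft Quality of Service (QoS) support. Their distributed implementations rest on the adjoint network of [3]: all receivers send a pilot at once, and each transmitter reads the missing part of its gradient from the power that arrives. The cross gains, whose separate measurement takes $K$ pilot slots, are never estimated.

This presumes that the reverse channel is the exact transpose of the forward one. Transmit and receive hardware differ, however, and the two directions may use different antenna patterns or frequencies. The resulting error does not average out. As Observation 2 shows, an arbitrarily small mismatch can cost a fixed fraction of the signal-to-noise ratio (SNR) in dB. The question is whether the adjoint network keeps its advantage over full channel estimation once reciprocity fails.

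In this paper, each reverse gain may be wrong by its own factor in $[1/C,C]$. Put
$$\ell(C):=\log\frac{h-1}{\log h}+\frac{\log h}{h-1}-1,\qquad h:=C^2, \tag{1}$$
with $\ell(1):=0$. For errors of ±1, ±3 and ±6 dB, this amounts to 0.11, 1.0 and 3.8 dB. Under the assumptions of Section II, the main results (Propositions 3 and 4) are as follows.

(a) A randomized distributed algorithm, using polylogarithmically many slots, does as well as any allocation whose SIRs are all reduced by the factor $e^{\ell(C)+\epsilon}$. This holds with hard and soft QoS requirements. The loss is independent of the network size, the channel and the SNR.

(b) For the logarithmic utility, no algorithm with $o(K/\log K)$ slots can replace $\ell(C)$ by a smaller constant, even with exact readings and unlimited message passing.

By (b), the individual errors cannot be learned in the available time. Section III shows instead that the receivers can measure the interference of a *virtual* network, close to the true one, for which the faulty adjoint reading is correct. Section IV turns this into a power control algorithm, and Section V proves the converse. We begin with the model and earlier work.

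## II. System Model, Assumptions and Definitions

There are $K\ge2$ users (transmitter-receiver pairs). Let $\mathbf V=(v_{k,l})\ge0$ be the gain matrix, which has zero diagonal and need not be irreducible, and let $\mathbf z>0$ be the noise vector. As in [1],
$$I_k(\mathbf p):=(\mathbf{Vp}+\mathbf z)_k,\qquad \mathrm{SIR}_k(\mathbf p):=p_k/I_k(\mathbf p).$$
A power vector is *admissible* if $0<\mathbf p\le\mathbf P:=(P_1,\dots,P_K)$. We write $\mathbf s=\log\mathbf p$ and $x_k(\mathbf s):=\log\mathrm{SIR}_k(e^{\mathbf s})$. Each $x_k$ is concave, since $\log I_k(e^{\mathbf s})$ is a log-sum-exp function.

(A.1) Time is slotted and the gains are fixed. In a *primal slot*, the transmitters send pilots with powers $\mathbf p\ge0$, and receiver $k$ reads $(\mathbf{Vp})_k$. In an *adjoint slot*, the receivers send pilots with any powers $\mathbf q\ge0$, and transmitter $l$ reads $(\mathbf U^T\mathbf q)_l$. Each reading is multiplied by a factor in $[e^{-\eta},e^{\eta}]$, chosen by an adversary who knows the gains and the past.

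Thus noise floors are taken to be known and subtracted. Any channel inversion on the direct links is absorbed into $\mathbf U=(u_{k,l})$. The adjoint network of [1], [3] is the case $\mathbf U=\mathbf V$. We only assume the following.

(A.2) $\mathbf V/C\le\mathbf U\le C\mathbf V$ entrywise, for some $C\ge1$.

(A.3) $(\mathbf{VP})_k\le\Lambda z_k$ and $1/\Lambda\le P_k/z_k\le\Lambda$ for all $k$ and some $\Lambda\ge1$.

User $k$ has an SIR target $\gamma_k\ge0$, which is zero for a best-effort user, and a cost $f_k(x_k)$. The aggregate cost is $f(\mathbf x):=\sum_kf_k(x_k)$.

(A.4) Each $f_k:\mathbb R\to\mathbb R$ is convex, decreasing and differentiable, and $\big|\log|f_k'(x)|\big|\le L(1+|x|)$ for all $x$ and some $L\ge1$.

In the notation of [1], $f_k(x)=w_k\psi(e^x)$. Condition (A.4) holds for $\psi=-\log$, for the $\alpha$-fair costs $\psi_\alpha$ with $\alpha>1$, and for the soft QoS objective [1, Eq. (28)] built from these. It also holds for proportional fairness in the rates $\log(1+\mathrm{SIR}_k)$.

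*Definition 1:* An admissible $e^{\mathbf s}$ has *gap at most* $\Delta$ if, for every admissible $e^{\mathbf s'}$ with $e^{-\Delta}\mathrm{SIR}_k(e^{\mathbf s'})\ge\gamma_k$ for all $k$,
$$\forall_k\ \mathrm{SIR}_k(e^{\mathbf s})\ge\gamma_k\qquad\text{and}\qquad f(\mathbf x(\mathbf s))\le f(\mathbf x(\mathbf s')-\Delta\mathbf 1).$$

For $f_k(x)=-w_kx$ and no targets, the gap is the weighted mean of the users' log-SIR losses relative to the optimum.

*Definition 2:* A procedure is *distributed* if each user relies only on its own readings and data, private random numbers, a slot counter, and the common constants ($K,C,\Lambda,L$ and the accuracy parameters). The two ends of a link share their information, as in [1]. A distributed procedure is *efficient in* a list of parameters if there is a fixed polynomial $Q$ in $C$, $\log K$ and these parameters such that it uses at most $Q$ slots and works whenever $\eta\le1/Q$.

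Constants in $O(\cdot)$ are absolute unless stated otherwise. The function (1) enters through a classical inequality of Specht [4].

*Observation 1:* If $m$ is a random variable with values in $[1/C,C]$, then $\log\mathbb Em-\mathbb E\log m\le\ell(C)$. Equality holds for some distribution on $\{1/C,C\}$.

*Proof:* Let $C>1$ and rescale $m$ to $[1,h]$. Then $\log m\ge(m-1)\frac{\log h}{h-1}$, with equality at the endpoints. The function $\log t-(t-1)\frac{\log h}{h-1}$ has its maximum $\ell(C)$ at $t=(h-1)/\log h\in[1,h]$. ■

### A. Utility-based power control without calibration

For $f_k(x)=-w_kx$, the gradient algorithm of [1], [3] moves $s_l$ in the direction
$$w_l-p_l\sum\nolimits_k u_{k,l}\,w_k/I_k(\mathbf p). \tag{2}$$

*Observation 2:* For every $C>1$, there are two-user networks with SNR $P\to\infty$ in which every stationary point of this algorithm has gap at least $\frac{\sqrt C-1}{\sqrt C+1}\log P-O_C(1)$.

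*Proof:* Let $v_{1,2}=v_{2,1}=u_{1,2}=1$, $u_{2,1}=C$, $z_k=1$, $P_k=P$ and $\mathbf w=(\sqrt C,1)$. For $l=1$, (2) equals $\sqrt C-Cp_1/(1+p_1)$. Hence $p_1=1/(\sqrt C-1)$ at a stationary point when $P$ is large. The cost depends on $p_1$ through $\log(1+p_1)-\sqrt C\log p_1$, so choosing $p_1=P$ lowers it by $(\sqrt C-1)\log P-O_C(1)$. ■

The pricing algorithms of [5], [6] require each transmitter to know its outgoing cross gains. The closest work on errors is that of Gatsis and Giannakis [7], who analyze primal-dual power control with perturbed gradients. A perturbation bound for the uncorrected iteration cannot be uniform in the SNR, by Observation 2. Reciprocity calibration as in [8] removes one hardware factor per antenna, whereas (A.2) permits $K(K-1)$ unrelated errors.

Polylogarithmic round counts are known for fair packing problems [9], [10], where the same matrix is available in both directions. Mismatched and missing transposes have been studied in numerical linear algebra [11], [12]. We know of no earlier method that has an SNR-independent gap under (A.2) with $o(K)$ slots.

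Several tools below are borrowed. Subsampling at geometrically spaced rates to isolate terms of a given size is due to [13], [14]. Truncated gradients are used for packing problems in [15]. Section IV-B is a multiplicative-weights reduction [16], and the information bound in Section V is of the kind used in adaptive sensing [17]. The new ingredients are the virtual network of Proposition 1 and the identification of $\ell(C)$ as the exact loss.

## III. Calibration of the Adjoint Network

Fix $\mathbf p,\mathbf q>0$, write $I_k=I_k(\mathbf p)$, and put
$$\pi_{k,l}:=\frac{v_{k,l}p_l}{I_k},\quad X_{k,l}:=q_kv_{k,l}p_l,\quad Y_{k,l}:=q_ku_{k,l}p_l,\quad Y_l:=\sum_kY_{k,l}.$$
Note that $\sum_l\pi_{k,l}\le1$. One primal slot gives receiver $k$ an estimate $\hat I_k$ within a factor $e^{\pm\eta}$ of $I_k$. One adjoint slot does the same for $Y_l$ at transmitter $l$.

We sort terms by size using
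$$\chi_j(t):=\max\{0,\,1-|j+\log t|\},\qquad \chi_j(0):=0,\qquad j=0,1,\dots$$
The function $\chi_j$ vanishes outside $[e^{-j-1},e^{-j+1}]$. It is $1$-Lipschitz in $\log t$ and $e^{j+1}$-Lipschitz in $t$. On $[0,1]$, the remainder $\chi_{>J}:=1-\sum_{j\le J}\chi_j$ is nonnegative, and it vanishes for $t\ge e^{-J}$.

### A. Averaging over the air

The first step lets a transmitter average a nonlinear function of the individual signals that reach it.

*Lemma 1:* Suppose that receiver $k$ holds $\mathbf a_k\in[0,1]^3$. Let $\phi:(0,\infty)\times[0,1]^3\to[0,1]$ be $H$-Lipschitz in $(\log t,\mathbf a)$ for the maximum norm, and let $\vartheta\in(0,1)$. There is a procedure, efficient in $H$ and $1/\vartheta$, by which every transmitter $l$ with $Y_l>0$ estimates
$$\sum_{k:\,Y_{k,l}>0}\frac{Y_{k,l}}{Y_l}\,\phi(Y_{k,l},\mathbf a_k) \tag{3}$$
with mean absolute error at most $\vartheta$.

*Proof:* Let $J=\lceil\log(4K/\vartheta)\rceil$ and $\tau=\vartheta/(4e(1+H)(J+1))$. In a trial at level $j\le J$, each receiver is active independently with probability $\tau e^{-j}$. In four adjoint slots, each active receiver sends $q_k$ and then the three entries of $q_k\mathbf a_k$.

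Fix $l$, put $\sigma_k=Y_{k,l}/Y_l$, and assume exact readings for now. The transmitter obtains
$$T=\sum_{k\text{ active}}\sigma_k,\qquad \bar{\mathbf a}=\frac1T\sum_{k\text{ active}}\sigma_k\mathbf a_k.$$
It records $Z=T\chi_j(T)\phi(Y_lT,\bar{\mathbf a})/(\tau e^{-j})\in[0,e/\tau]$, with $Z=0$ if $T=0$. Expanding the leading factor $T$ gives
$$\mathbb EZ=\sum\nolimits_k\sigma_k\,\mathbb E\big[\chi_j(T)\phi(Y_lT,\bar{\mathbf a})\mid k\text{ active}\big].$$

Given that $k$ is active, $T=\sigma_k+\zeta$ with $\zeta\ge0$ and $\mathbb E\zeta\le\tau e^{-j}$. We have $|\chi_j(T)-\chi_j(\sigma_k)|\le e^{j+1}\zeta$. If $\chi_j(\sigma_k)>0$, then both $\log(T/\sigma_k)$ and $\|\bar{\mathbf a}-\mathbf a_k\|_\infty$ are at most $\zeta/\sigma_k\le e^{j+1}\zeta$. Therefore
$$\Big|\mathbb EZ-\sum\nolimits_k\sigma_k\chi_j(\sigma_k)\phi(Y_{k,l},\mathbf a_k)\Big|\le e(1+H)\tau.$$

The estimate is the sum over $j\le J$ of the means of $n$ records at level $j$. Its mean absolute error has four parts. The above bias contributes at most $\vartheta/4$. The omitted levels contribute at most $Ke^{-J}\le\vartheta/4$. Sampling contributes at most $(J+1)e/(\tau\sqrt n)$. Finally, reading errors change $\log T$, $\log(Y_lT)$ and $\bar{\mathbf a}$ (clipped to the cube) by $O(\eta)$, and hence each record by $O((1+H)\eta/\tau)$. The last two parts are at most $\vartheta/4$ each for polynomial $n$ and $1/\eta$. The same slots serve all transmitters. ■

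### B. A virtual reciprocal network

If receiver $k$ could measure $(\mathbf{Up})_k$, the users could treat $\mathbf U$ as their gain matrix, and reciprocity would be restored. But $u_{k,l}$ acts only at transmitter $l$, where it is mixed with up to $K-2$ other gains.

The idea is to group the receivers according to the share $\pi_{k,l}$ of their interference that is due to $l$. Within each group, we replace the errors $u_{k,l}/v_{k,l}$ by their weighted mean. This leaves the adjoint reading of $l$ unchanged. Moreover, when transmitters are activated at a rate slightly below that share, an active $l$ dominates at most receivers of the group simultaneously. It can then measure the mean error of the group and announce it to all members with one pilot.

For this purpose, the receivers must report the numbers $X_{k,l}$. Since these are within a factor $C$ of $Y_{k,l}$, a periodic code suffices. With $\omega:=1/C$, let
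$$\boldsymbol\theta(t):=\tfrac12\big(1+\cos(\omega\log t),\ 1+\sin(\omega\log t)\big),\qquad\boldsymbol\theta(0):=\mathbf 0,$$
$$\Phi(t,\theta_1,\theta_2):=\exp\Big(\tfrac1\omega\arcsin\big[(2\theta_2-1)\cos(\omega\log t)-(2\theta_1-1)\sin(\omega\log t)\big]\Big),$$
where the square bracket is clipped to $\pm\sin(\omega\log C)$. As $\omega\log C<1$, the function $\Phi$ takes values in $[1/C,C]$ and is $O(C^2)$-Lipschitz in $(\log t,\theta_1,\theta_2)$. By the subtraction formula for the sine,
$$\Phi(t,\boldsymbol\theta(t'))=t'/t\qquad\text{whenever } t'/t\in[1/C,C]. \tag{4}$$

---

**Algorithm 1** One calibration trial at level $j$

**Require:** $\mathbf p,\mathbf q>0$, $\vartheta\in(0,1)$, estimates $\hat I_k$.

1. Each transmitter independently sets $\xi_l=1$ with probability $\vartheta e^{-j}$, and $\xi_l=0$ otherwise.
2. Primal slot with powers $\xi_lp_l$. From its reading $r_k$, receiver $k$ forms $\mathbf a_k=\big(\chi_j(r_k/\hat I_k),\,\boldsymbol\theta(q_kr_k)\big)$.
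3. Lemma 1 is applied with accuracy $\vartheta$ to $\phi=a_1$ and to $\phi=a_1\Phi(t,a_2,a_3)/C$. Let $\hat A_l$ be the first estimate, and let $\hat B_l$ be $C$ times the second.
4. Transmitter $l$ picks $m_l\in[1/C,C]$ minimizing $|m_l\hat B_l-\hat A_l|$. If $Y_l=0$, it picks $m_l=1$.
5. Primal slot with powers $\xi_lp_lm_l/C$. From its reading $r_k'$, receiver $k$ records $\hat Z_k=\chi_j(r_k/\hat I_k)\,Cr_k'/(\vartheta e^{-j}\hat I_k)$.

---

*Proposition 1:* Assume (A.1) and (A.2), and let $\mathbf p,\mathbf q>0$ and $\delta,\beta\in(0,1)$. There is a procedure, efficient in $1/\delta$ and $\log(1/\beta)$, that gives each receiver a number $\tilde I_k$ with the following property. With probability at least $1-\beta$, there is a matrix $\tilde{\mathbf V}$ with $\mathbf V/C\le\tilde{\mathbf V}\le C\mathbf V$ such that, for all $k$ and $l$,
$$\big|(\tilde{\mathbf V}^T\mathbf q)_l-(\mathbf U^T\mathbf q)_l\big|\le\delta\,(\mathbf U^T\mathbf q)_l, \tag{5}$$
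$$\big|\tilde I_k-(\tilde{\mathbf V}\mathbf p+\mathbf z)_k\big|\le\delta I_k. \tag{6}$$

*Proof:* Let $J=\lceil\log(4CK/\delta)\rceil$ and $\vartheta=c_0\delta/(C^3(J+1))$, where $c_0$ is a small absolute constant. Assume $\eta\le\vartheta$. Run $n$ trials at each level $j\le J$. Let $\bar Z_k^j$ be the mean of the records of receiver $k$ at level $j$, and set $\tilde I_k=z_k+\hat I_k\sum_j\bar Z_k^j$.

Fix the adversary's strategy. Within a trial, $\mathbb E$ denotes expectation conditional on everything before that trial. Let $\bar m_l^j\in[1/C,C]$ be the mean of $\mathbb E[m_l\mid\xi_l=1]$ over the $n$ trials at level $j$. Define
$$\tilde v_{k,l}:=v_{k,l}\sum_{j\le J}\chi_j(\pi_{k,l})\,\bar m_l^j+\chi_{>J}(\pi_{k,l})\,u_{k,l}. \tag{7}$$
This is a convex combination of numbers in $[v_{k,l}/C,\,Cv_{k,l}]$. No user needs to know it.

We first prove (5). If $Y_l=0$, column $l$ of all three matrices is zero. Otherwise put
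$$A_l^j=\frac1{Y_l}\sum_k\chi_j(\pi_{k,l})Y_{k,l},\qquad B_l^j=\frac1{Y_l}\sum_k\chi_j(\pi_{k,l})X_{k,l}.$$
By (7),
$$p_l\big((\tilde{\mathbf V}-\mathbf U)^T\mathbf q\big)_l=Y_l\sum_{j\le J}\big(\bar m_l^jB_l^j-A_l^j\big). \tag{8}$$

Consider a trial at level $j$ and condition on $\xi_l=1$. Then
$$T_k:=\sum\nolimits_i\xi_i\pi_{k,i}=\pi_{k,l}+\zeta_k,\qquad\zeta_k\ge0,\qquad\mathbb E[\zeta_k\mid\xi_l=1]\le\vartheta e^{-j}. \tag{9}$$
The first entry of $\mathbf a_k$ therefore differs from $\chi_j(\pi_{k,l})$ by at most $e^{j+1}\zeta_k+2\eta$. If $\chi_j(\pi_{k,l})>0$, then also $|\log(q_kr_k/X_{k,l})|\le e^{j+1}\zeta_k+\eta$. Together with (4), this gives, for $Y_{k,l}>0$,
$$\Big|a_{k,1}\Phi\big(Y_{k,l},\boldsymbol\theta(q_kr_k)\big)-\chi_j(\pi_{k,l})\frac{X_{k,l}}{Y_{k,l}}\Big|=O(C^2)\,(e^{j+1}\zeta_k+\eta).$$
Average these bounds over $k$ with weights $Y_{k,l}/Y_l$. By (9) and Lemma 1,
$$\mathbb E\big[|\hat A_l-A_l^j|\mid\xi_l=1\big]=O(\vartheta),\qquad\mathbb E\big[|\hat B_l-B_l^j|\mid\xi_l=1\big]=O(C^2\vartheta).$$
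By (A.2), some $m\in[1/C,C]$ satisfies $mB_l^j=A_l^j$. The choice in Step 4 thus implies
$$|m_lB_l^j-A_l^j|\le2\big(C|\hat B_l-B_l^j|+|\hat A_l-A_l^j|\big).$$
Hence $|\bar m_l^jB_l^j-A_l^j|=O(C^3\vartheta)$, and (5) follows from (8) when $c_0$ is small.

We now prove (6). With exact values in place of $r_k$, $r'_k$ and $\hat I_k$, but with the same $m_l$, the record would be
$$Z_k=\frac{\chi_j(T_k)}{\vartheta e^{-j}}\sum\nolimits_l\xi_l\pi_{k,l}m_l\in[0,eC/\vartheta].$$
The actual record satisfies $|\hat Z_k-Z_k|=O(C\eta/\vartheta)$. We have $\mathbb EZ_k=\sum_l\pi_{k,l}\,\mathbb E[\chi_j(T_k)m_l\mid\xi_l=1]$, so (9) yields
$$\Big|\mathbb EZ_k-\sum\nolimits_l\pi_{k,l}\chi_j(\pi_{k,l})\,\mathbb E[m_l\mid\xi_l=1]\Big|\le eC\vartheta.$$

Apply the Azuma–Hoeffding inequality to the martingale differences $Z_k-\mathbb EZ_k$. For polynomial $n$, with probability at least $1-\beta$, their mean at each level is at most $\delta/(4(J+1))$ in absolute value, for all $k$. On this event,
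$$\Big|\sum_j\bar Z_k^j-\sum_{j}\sum_l\pi_{k,l}\chi_j(\pi_{k,l})\bar m_l^j\Big|\le\frac\delta4+(J+1)\big(eC\vartheta+O(C\eta/\vartheta)\big).$$
By (7), the double sum differs from $(\tilde{\mathbf V}\mathbf p)_k/I_k$ by at most $CKe^{-J}\le\delta/4$. Using $\hat I_k$ in place of $I_k$ adds $O(C\eta)$. This proves (6) for small $c_0$ and polynomial $1/\eta$. ■

### C. The gradient of the virtual network

To obtain a gradient, $q_k$ should equal the weight of user $k$ divided by its virtual interference. The latter depends on $\mathbf q$ itself. We resolve this by spending each weight in installments.

*Lemma 2:* Assume (A.1) and (A.2). Let $\mathbf p>0$, and let user $k$ hold a weight $\lambda_k>0$. There is a procedure, efficient in $1/\delta$ and $\log(1/\beta)$, that gives each user a number $\hat\rho_l\ge0$ with the following property. With probability at least $1-\beta$, there is a matrix $\mathbf V/C\le\tilde{\mathbf V}\le C\mathbf V$ such that, for all $l$,
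$$\Big|\lambda_l\hat\rho_l-\sum_k\lambda_k\tilde\pi_{k,l}\Big|\le\delta\sum_k\lambda_k\tilde\pi_{k,l},\qquad\tilde\pi_{k,l}:=\frac{\tilde v_{k,l}p_l}{(\tilde{\mathbf V}\mathbf p+\mathbf z)_k}. \tag{10}$$

*Proof:* Let $\delta'=c_1\delta/C$ with a small absolute constant $c_1$, and start with budgets $b_k=\lambda_k$. For $i=1,\dots,M:=\lceil8C^2\log(1/\delta')\rceil$, set $q_k^{(i)}=b_k/(4C\hat I_k)$. Apply Proposition 1 to $\mathbf q^{(i)}$ with parameters $\delta'$ and $\beta/M$, and subtract $q_k^{(i)}\tilde I_k^{(i)}$ from $b_k$. Here $\tilde I_k^{(i)}$ is first clipped to $[\hat I_k/(2C),\,2C\hat I_k]$, which has no effect if (6) holds. Each step removes a fraction between $1/(8C^2)$ and $1/2$ of the budget, so finally $0<b_k\le\delta'\lambda_k$.

Suppose that all $M$ calls succeed. Put $\mathbf q=\sum_i\mathbf q^{(i)}$ and $\tilde v_{k,l}=\sum_iq_k^{(i)}\tilde v_{k,l}^{(i)}/q_k$. Then $\mathbf V/C\le\tilde{\mathbf V}\le C\mathbf V$. By (6) and $I_k\le C(\tilde{\mathbf V}^{(i)}\mathbf p+\mathbf z)_k$,
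$$q_k(\tilde{\mathbf V}\mathbf p+\mathbf z)_k=(1+O(C\delta'))\sum\nolimits_iq_k^{(i)}\tilde I_k^{(i)}=(1+O(C\delta'))\lambda_k.$$
Summing (5) over $i$ shows that $\tilde{\mathbf V}^T\mathbf q$ and $\mathbf U^T\mathbf q$ agree entrywise within a factor $1\pm\delta'$. Now use one more adjoint slot with powers $\mathbf q$, and let $\hat\rho_l$ be the reading multiplied by $p_l/\lambda_l$. Then (10) holds with $O(C\delta'+\eta)\le\delta$. ■

## IV. Power Control with a Non-Reciprocal Adjoint Network

### A. The logarithmic utility

Let $F(\mathbf s):=-\sum_k\lambda_kx_k(\mathbf s)$. The bounds below are invariant under scaling of $\boldsymbol\lambda$, so we take $\sum_k\lambda_k=1$ in the analysis. The users need not know this sum.

The next lemma explains why the calibration helps. The virtual gradient may be far from the true one, but the error in the resulting linear bound does not grow with the distance between power vectors.

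*Lemma 3:* Let $\mathbf V/C\le\tilde{\mathbf V}\le C\mathbf V$, and let $\tilde\pi_{k,l}$ be given by (10) at $\mathbf p=e^{\mathbf s}$. Then, for every $\mathbf s^*\in\mathbb R^K$,
$$F(\mathbf s)-F(\mathbf s^*)\le\ell(C)+\sum_l\Big(\sum_k\lambda_k\tilde\pi_{k,l}-\lambda_l\Big)(s_l-s_l^*).$$

*Proof:* Fix $k$, and treat the noise as an interferer $l=0$ with $s_0=s_0^*=0$. Then $(\pi_{k,l})_{l\ge0}$ and $(\tilde\pi_{k,l})_{l\ge0}$ are probability vectors with the same support. By Jensen's inequality,
$$\log\frac{I_k(e^{\mathbf s^*})}{I_k(e^{\mathbf s})}=\log\sum_l\pi_{k,l}e^{s_l^*-s_l}\ge\sum_l\tilde\pi_{k,l}(s_l^*-s_l)-\sum_l\tilde\pi_{k,l}\log\frac{\tilde\pi_{k,l}}{\pi_{k,l}}.$$
Let $m_l=v_{k,l}/\tilde v_{k,l}\in[1/C,C]$ on the support, with $m_0=1$. Then $\pi_{k,l}=\tilde\pi_{k,l}m_l/\mathbb Em$, where the expectation is under $\tilde\pi_{k,\cdot}$. So the last sum equals $\log\mathbb Em-\mathbb E\log m$, which is at most $\ell(C)$ by Observation 1. Multiply by $\lambda_k$ and sum over $k$. ■

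For $R\ge1$, let $\mathrm S_R:=\{\mathbf s:\forall_k\ \log P_k-R\le s_k\le\log P_k\}$. Starting at full power, consider the iteration
$$s_l(n+1)=\big[s_l(n)-\kappa g_l(n)\big]_{\log P_l-R}^{\log P_l},\qquad g_l(n):=\min\{\hat\rho_l(n)-1,\,G\}. \tag{11}$$
The brackets denote clipping, and $\hat\rho_l(n)$ is supplied by Lemma 2 at $\mathbf p=e^{\mathbf s(n)}$. The virtual matrix may change arbitrarily from one step to the next.

*Proposition 2:* Assume (A.1) and (A.2), and let $\epsilon\in(0,1]$. Put
$$\epsilon_1=\frac\epsilon7,\quad G=\frac{32h^2R}{\epsilon_1},\quad\kappa=\frac{\epsilon_1}G,\quad N=\Big\lceil\frac{R^2}{\kappa\epsilon_1}\Big\rceil,\quad\delta=\frac{\epsilon_1}R,$$
and call Lemma 2 with failure probability $\beta/N$. Then, with probability at least $1-\beta$, the mean $\bar{\mathbf s}$ of $\mathbf s(0),\dots,\mathbf s(N-1)$ satisfies
$$F(\bar{\mathbf s})\le\min_{\mathrm S_R}F+\ell(C)+\epsilon.$$
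The procedure is efficient in $R$, $1/\epsilon$ and $\log(1/\beta)$, uniformly in $\boldsymbol\lambda$.

*Proof:* Suppose that all calls succeed. Let $\rho_l:=\sum_k\lambda_k\pi_{k,l}/\lambda_l$. Since $\pi_{k,l}/h\le\tilde\pi_{k,l}\le h\pi_{k,l}$ and $\delta\le1/2$, (10) gives
$$\rho_l/(2h)\le\hat\rho_l\le2h\rho_l,\qquad\sum\nolimits_l\lambda_l\hat\rho_l\le2. \tag{12}$$

We first bound the effect of truncation. Call $l$ *saturated* at step $n$ if $\hat\rho_l>G+1$ and $s_l-\kappa G\ge\log P_l-R$. Let $E(n)$ be the sum of $\lambda_l\hat\rho_l$ over the saturated users. With $\mathbf d=\mathbf s(n+1)-\mathbf s(n)$, the inequality $\log t\le t-1$ yields
$$F(\mathbf s(n+1))-F(\mathbf s(n))\le\sum\nolimits_l\lambda_l\big[\rho_l(e^{d_l}-1)-d_l\big].$$
We bound the bracket as follows.

- If $d_l>0$, then $\hat\rho_l<1$, $\rho_l\le2h$ and $d_l\le\kappa$. The bracket is at most $4h\kappa$.
- If $d_l\le0$, then $|d_l|\le\kappa G\le1$, and the bracket is at most $|d_l|(1-\rho_l/2)$. This is positive only if $\rho_l<2$, in which case it is at most $\kappa\hat\rho_l\le4h\kappa$.
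- If $l$ is saturated, then $d_l=-\kappa G$ and $\rho_l\ge\hat\rho_l/(2h)\ge4$. The bracket is at most $-\kappa G\hat\rho_l/(8h)$.

Since $F$ varies by at most $2R$ on $\mathrm S_R$, summing over $n$ gives
$$\frac RN\sum_nE(n)\le\frac{32h^2R}G+\frac{16hR^2}{\kappa GN}\le\frac32\epsilon_1. \tag{13}$$

Now fix $\mathbf s^*\in\mathrm S_R$. By Lemma 3 and (10),
$$F(\mathbf s(n))-F(\mathbf s^*)\le\ell(C)+\delta R+\sum\nolimits_l\lambda_l(\hat\rho_l-1)(s_l-s_l^*).$$
The difference $\hat\rho_l-1-g_l$ lies in $[0,\hat\rho_l]$ and vanishes unless $\hat\rho_l>G+1$. In that case, either $l$ is saturated or $s_l-s_l^*\le\kappa G$. So, by (12), the last sum is at most
$$\sum\nolimits_l\lambda_lg_l(s_l-s_l^*)+RE(n)+2\kappa G.$$
Clipping is nonexpansive, and therefore
$$g_l\,(s_l(n)-s_l^*)\le\frac{(s_l(n)-s_l^*)^2-(s_l(n+1)-s_l^*)^2}{2\kappa}+\frac\kappa2g_l^2.$$
Moreover, $\sum_l\lambda_lg_l^2\le G\sum_l\lambda_l(\hat\rho_l+1)\le3G$. Averaging over $n$ and using (13) and the convexity of $F$, we obtain
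$$F(\bar{\mathbf s})-F(\mathbf s^*)-\ell(C)\le\delta R+\frac{R^2}{2\kappa N}+\frac72\kappa G+\frac32\epsilon_1\le7\epsilon_1.\qquad■$$

### B. Incorporation of general utilities and QoS requirements

General costs and SIR targets can be handled by adapting the weights locally. The constant $\ell(C)$ is preserved.

*Proposition 3:* Assume (A.1)–(A.4), and let $\epsilon,\beta\in(0,1)$. There is a distributed algorithm, efficient in $\log\Lambda$, $L$, $1/\epsilon$ and $\log(1/\beta)$, whose output is admissible and has gap at most $\ell(C)+\epsilon$ with probability at least $1-\beta$.

*Proof:* Write $\ell=\ell(C)$ and put
$$\epsilon_0=\frac\epsilon5,\quad R=\log\frac\Lambda{\epsilon_0},\quad D=3R+\ell+1,\quad L'=L(1+D),\quad\nu=\frac{\epsilon_0}{18D^2}.$$
By (A.3), $-3R\le x_k\le R$ on $\mathrm S_R$. By (A.4), $e^{-L'}\le|f_k'|\le e^{L'}$ on $[-D,D]$. Let $\mathrm Y_k=[\max\{\log\gamma_k,-D\},D]$. If some $\mathrm Y_k$ is empty, no $\mathbf s'$ as in Definition 1 exists and there is nothing to prove. Choose a polynomially bounded $M$ with
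$$\epsilon_0\nu M/2\ge2L'+\log K+\log(1+2D\nu M). \tag{14}$$

Start with $\lambda_k^0=e^{-L'}$, and repeat the following for $i=0,\dots,M-1$.

1. Run Proposition 2 with weights $\boldsymbol\lambda^i$, accuracy $\epsilon_0$ and failure probability $\beta/M$. Call the result $\mathbf s^i$.
2. From one primal slot, user $k$ obtains $\hat x_k^i\in[x_k(\mathbf s^i)-\epsilon_0,\,x_k(\mathbf s^i)]$.
3. User $k$ picks $y_k^i$ minimizing $f_k(y)+\lambda_k^iy$ over $\mathrm Y_k$. It sets $\lambda_k^{i+1}=\lambda_k^i(1+\nu d_k^i)$, where $d_k^i=y_k^i+\epsilon_0-\hat x_k^i$.

As $|d_k^i|\le3D$, we have $\nu|d_k^i|\le1/2$, and the weights stay positive. The output is the mean $\bar{\mathbf s}\in\mathrm S_R$ of the $\mathbf s^i$. Let $\bar{\mathbf y}$ be the mean of the $\mathbf y^i$.

Suppose that all calls succeed, and let $\mathbf s'$ be as in Definition 1 with $\Delta=\ell+\epsilon$. Define $\mathbf s^*\in\mathrm S_R$ by $s_k^*=\max\{s_k',\log P_k-R\}$. By (A.3), passing from $\mathbf s'$ to $\mathbf s^*$ adds at most $\epsilon_0z_k$ to each interference. Hence $\mathbf x(\mathbf s^*)\ge\mathbf x(\mathbf s')-\epsilon_0\mathbf 1$. The vector $\mathbf y^*:=\mathbf x(\mathbf s^*)-(\ell+3\epsilon_0)\mathbf 1$ thus satisfies
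$$y_k^*,\ y_k^*-\epsilon_0\in\mathrm Y_k,\qquad\mathbf y^*-\epsilon_0\mathbf 1\ge\mathbf x(\mathbf s')-\Delta\mathbf 1. \tag{15}$$

Proposition 2 gives $\langle\boldsymbol\lambda^i,\hat{\mathbf x}^i\rangle\ge\langle\boldsymbol\lambda^i,\mathbf y^*+\epsilon_0\mathbf 1\rangle$. By the choice of $\mathbf y^i$,
$$\langle\boldsymbol\lambda^i,\mathbf d^i\rangle\le\langle\boldsymbol\lambda^i,\mathbf y^i-\mathbf y^*\rangle\le f(\mathbf y^*)-f(\mathbf y^i).$$
Summing over $i$ and using convexity,
$$\|\boldsymbol\lambda^M\|_1-Ke^{-L'}\le\nu M\big(f(\mathbf y^*)-f(\bar{\mathbf y})\big). \tag{16}$$

This has two consequences. First, $\nu M\ge1/\epsilon_0$ by (14), so (15) and (16) imply
$$f(\bar{\mathbf y})\le f(\mathbf y^*)+\epsilon_0Ke^{-L'}\le f(\mathbf y^*-\epsilon_0\mathbf 1)\le f(\mathbf x(\mathbf s')-\Delta\mathbf 1). \tag{17}$$
Second, $\lambda_k^M\le Ke^{L'}(1+2D\nu M)$. Using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, together with (14),
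$$\nu\sum\nolimits_id_k^i-9D^2\nu^2M\le\log(\lambda_k^M/\lambda_k^0)\le\epsilon_0\nu M/2.$$
So the mean of the $d_k^i$ is at most $\epsilon_0$. By concavity of $x_k$,
$$\bar y_k\le\frac1M\sum\nolimits_i\hat x_k^i\le x_k(\bar{\mathbf s}).$$
Since $\bar y_k\in\mathrm Y_k$, every target is met. Since $f$ is decreasing, (17) gives the bound on the cost. ■

Note that all primal pilots respect the power constraints. The SIR targets are guaranteed for the final allocation, but not during the pilot slots.

## V. Optimality of the Gap

In this section, an algorithm may be randomized and adaptive, its readings are exact, and a central controller sees all of them.

*Proposition 4:* Fix $C>1$. Let $K\to\infty$ through even values, and let $N=o(K/\log K)$. Take $f_k(x)=-x$ and $\gamma_k=0$ for all $k$. For every algorithm that uses at most $N$ primal slots and any number of adjoint slots, there is a network on which its expected gap is at least $\ell(C)-o(1)$. This network has an irreducible gain matrix and satisfies (A.2) and (A.3) with $\Lambda=CK^2$.

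*Proof:* Split the users into two groups of size $n=K/2$. For $\mathbf c\in[1/C,C]^K$, let $v_{k,l}=c_l$ and $u_{k,l}=1$ when $k$ and $l$ are in different groups, and let both be zero otherwise. Put $z_k=1$ and $P_k=K$. These networks have the stated properties. An adjoint slot reveals nothing about $\mathbf c$, and a primal slot reveals two linear forms of $\mathbf c$.

We choose $\mathbf c$ at random and bound the mean gap, so the algorithm's random seed may be fixed. Grant it one more primal slot, at its output $\mathbf p$, and let $\mathcal T$ be the full list of readings. Angle brackets denote the mean over the $K$ users.

The admissible vector $p_l'=K/(Cc_l)$ has mean log-SIR $-\langle\log c_l\rangle-\log n-o(1)$. Put $t_l=np_l/\sum_ic_ip_i$, where the sum runs over the group of $l$. Dropping the noise shows that the mean log-SIR of $\mathbf p$ is at most $\langle\log t_l\rangle-\log n$.

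The numbers $t_l$ are determined by $\mathcal T$, and $\langle c_lt_l\rangle=1$. With $\hat c_l:=\mathbb E[c_l\mid\mathcal T]$, it follows that $\langle\hat c_lt_l\rangle=1$, and hence $\langle\log t_l\rangle\le-\langle\log\hat c_l\rangle$. Therefore
$$\text{gap}\ge\langle\log\hat c_l-\log c_l\rangle-o(1). \tag{18}$$

We now specify the distribution. Let the $b_l$ be independent, with values $1/C+1/K$ and $C-1/K$ and the extremal probabilities of Observation 1. Then $\log\mathbb Eb_l-\mathbb E\log b_l\to\ell(C)$. Let $\mathbf g$ be an independent standard Gaussian vector. Take $\mathbf c=\mathbf b+K^{-2}\mathbf g$, conditioned on the event $\mathcal E=\{\|\mathbf g\|_\infty\le K\}$. This event is independent of $\mathbf b$ and has probability at least $1/2$.

To bound the mutual information $\mathsf I(\mathbf b;\mathcal T)$, first omit the conditioning, extending the algorithm arbitrarily to impossible readings. By Gram–Schmidt, the at most $2N+2$ adaptively chosen linear forms may be taken orthonormal. Given $\mathbf b$ and the earlier answers, the next answer is then Gaussian, with variance $K^{-4}$ and a mean of absolute value at most $C\sqrt K$. The chain rule and the Gaussian maximum-entropy bound give
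$$\mathsf I(\mathbf b;\mathcal T)\le(N+1)\log(1+C^2K^5)=o(K).$$
Under the conditioning, the mutual information is at most $2(\mathsf I(\mathbf b;\mathcal T)+\log2)$, which is still $o(K)$.

From now on, condition on $\mathcal E$. The $b_l$ remain independent, so $\sum_l\mathsf I(b_l;\mathcal T)=o(K)$. By Pinsker's inequality and $|c_l-b_l|\le1/K$,
$$\big\langle\mathbb E|\hat c_l-\mathbb Eb_l|\big\rangle\le\frac1K+C\Big\langle\sqrt{\mathsf I(b_l;\mathcal T)/2}\Big\rangle=o(1).$$
The logarithm is $C$-Lipschitz on $[1/C,C]$. Taking expectations in (18) thus yields a mean gap of at least $\log\mathbb Eb_1-\mathbb E\log b_1-o(1)=\ell(C)-o(1)$, uniformly in the seed. Some $\mathbf c$ attains this mean. ■

Propositions 3 and 4 can be compared directly. For the logarithmic utility without targets, every point of $\mathrm S_R$ has gap at most $2R+1$. Choosing $\epsilon=1/\log K$ and $\beta=\epsilon/(2R+1)$ in Proposition 3 therefore gives an expected gap of at most $\ell(C)+o(1)$. Hence, for this utility, fixed $C$ and $\Lambda=CK^2$, the best worst-case expected gap tends to $\ell(C)$ for every slot budget between a fixed power of $\log K$ and $o(K/\log K)$. With $K$ exact readings, in contrast, a central controller learns $\mathbf V$ and attains gap zero.

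Proposition 4 also applies, for every $C$, to algorithms that use no adjoint slots at all. Since $\ell(C)\to\infty$ as $C\to\infty$, such algorithms cannot guarantee any bounded gap on all networks in $o(K/\log K)$ slots.

## VI. Conclusions

This paper has determined how much an adjoint network with bounded gain errors is worth. Used without correction, it can lose a fixed fraction of the SNR in dB. After a distributed calibration of polylogarithmic length, the loss is at most $\ell(C)+\epsilon$ for all costs satisfying (A.4), with hard or soft QoS support. For the logarithmic utility, neither centralization nor $o(K/\log K)$ slots can lower this constant.

The polynomial in Proposition 3 has high degree, and we have not tried to make the procedure practical. The model assumes static gains, subtracted noise floors and unconstrained adjoint pilots. It does not cover unbounded mismatch, such as independent Rayleigh fading in the two directions. The exact gap for an individual cost $\psi_\alpha$ with $\alpha>1$ may be smaller than $\ell(C)$ and remains open.

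## References

[1] S. Stańczak, A. Feistel, H. Boche, and M. Wiczanowski, "Towards efficient and fair resource allocation in wireless networks," in *Proc. WiOpt*, Berlin, 2008.

[2] G. J. Foschini and Z. Miljanic, "A simple distributed autonomous power control algorithm and its convergence," *IEEE Trans. Veh. Technol.*, vol. 42, no. 4, 1993.

[3] S. Stańczak, M. Wiczanowski, and H. Boche, "Distributed utility-based power control: Objectives and algorithms," *IEEE Trans. Signal Processing*, vol. 55, no. 10, 2007.

[4] W. Specht, "Zur Theorie der elementaren Mittel," *Math. Z.*, vol. 74, 1960.

[5] M. Chiang, "Balancing transport and physical layers in wireless multihop networks: Jointly optimal congestion control and power control," *IEEE J. Select. Areas Commun.*, vol. 23, no. 1, 2005.

[6] J. Huang, R. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Select. Areas Commun.*, vol. 24, no. 5, 2006.

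[7] N. Gatsis and G. B. Giannakis, "Power control with imperfect exchanges and applications to spectrum sharing," arXiv:1008.3940, 2010.

[8] R. Rogalin et al., "Scalable synchronization and reciprocity calibration for distributed multiuser MIMO," *IEEE Trans. Wireless Commun.*, vol. 13, no. 4, 2014.

[9] J. Marašević, C. Stein, and G. Zussman, "A fast distributed stateless algorithm for α-fair packing problems," arXiv:1502.03372, 2015.

[10] J. Diakonikolas, M. Fazel, and L. Orecchia, "Fair packing and covering on a relative scale," arXiv:1808.02517, 2018.

[11] T. Elfving and P. C. Hansen, "Unmatched projector/backprojector pairs: Perturbation and convergence analysis," *SIAM J. Sci. Comput.*, vol. 40, no. 1, 2018.

[12] D. Halikias, M. E. Hochstenbach, and A. Townsend, "Transpose-free linear algebra," arXiv:2606.01335, 2026.

[13] R. Bar-Yehuda, O. Goldreich, and A. Itai, "On the time-complexity of broadcast in multi-hop radio networks: An exponential gap between determinism and randomization," *J. Comput. Syst. Sci.*, vol. 45, no. 1, 1992.

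[14] P. Indyk and D. Woodruff, "Optimal approximations of the frequency moments of data streams," in *Proc. ACM STOC*, 2005.

[15] Z. Allen-Zhu and L. Orecchia, "Using optimization to break the epsilon barrier: A faster and simpler width-independent algorithm for solving positive linear programs in parallel," in *Proc. ACM-SIAM SODA*, 2015.

[16] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory of Computing*, vol. 8, 2012.

[17] E. Price and D. P. Woodruff, "Lower bounds for adaptive sparse recovery," in *Proc. ACM-SIAM SODA*, 2013.
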